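\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Orbit}{\mathit{Orbit}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Tree}{\mathit{Tree}}
\newcommand{\Next}{\mathit{Next}}
\newcommand{\row}{\mathit{row}}
\newcommand{\code}{\mathit{code}}
\newcommand{\accept}{\mathit{accept}}
\newcommand{\reject}{\mathit{reject}}
\newcommand{\Nm}{N_{\mathrm{mem}}}
\newcommand{\Ne}{N_{\mathrm{eq}}}

\title{Round Complexity of Active Learning for Deterministic Bottom-up Nominal Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Round Complexity of Learning Nominal Tree Automata}
\institute{}

\begin{document}
\maketitle
\begin{abstract}
Nakanishi, Takata and Seki gave an active learning algorithm for deterministic bottom-up nominal tree automata and bounded the number of its steps by the length of a chain of nominal sets.
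We show that the length $h$ of the longest such chain is a barrier for all learners.
For any data symmetry and any state set with $n\ge2$ orbits and finite $h\ge3$, we construct alphabets with $\Theta(p)$ orbits over which a learner asking $o(p^2)$ membership queries and $o(p)$ equivalence queries needs $h-2$ rounds of parallel queries.
For oligomorphic symmetries and counterexamples of bounded size, this is optimal up to $2n+4$ rounds.
If the symmetry admits least support and a state holds at most $k$ data values, the largest possible $h$ is $(3/2+o(1))nk$.
We then consider binary trees labelled with data values only, for $n\ge4\log_2k+12$.
In every oligomorphic symmetry, a learner whose number of queries is polynomial in $n$ and $2^k$ needs $\Omega(nk)$ rounds.
In the equality symmetry, with counterexamples of at most $(nk)^2$ nodes and $4k+1$ data values, the optimal number of queries in $r$ rounds is $(n\,k!)^{\Theta(nk/r)}$ for $3\le r\le nk/30$.
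For words, in contrast, $O(n)$ rounds and $(n\,k!)^{O(1)}$ queries suffice under the same assumptions.
\end{abstract}

\section{Introduction}
Programs and documents contain identifiers, keys and other values taken from an infinite domain.
A register automaton processes such values by storing a bounded number of them and comparing them with the input~\cite{KF94}.
A nominal automaton expresses the same idea by a group $G$ of permutations of the domain, called a data symmetry: its states may be infinitely many, but they form finitely many orbits under $G$~\cite{BKL14}.
The size of the state set thus has two parameters, the number $n$ of orbits and the number $k$ of data values held in a state.

Angluin's $L^*$ algorithm~\cite{An87} learns a finite automaton from membership and equivalence queries by repeatedly extending an observation table.
Moerman et al.\ generalized it to nominal word automata~\cite{MSSKS17}.
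Nakanishi, Takata and Seki generalized it to deterministic bottom-up nominal tree automata (DBNTA) over any data symmetry that admits least support~\cite{NTS22}.
We call their algorithm the NTS algorithm.
Its analysis rests on a partial order on nominal sets, in which the successive sets of rows of the table form a chain.
Their Theorem~4 bounds the number of extensions by $O(nk)$ times the number of prime factors of $k!$, that is, by $O(nk^2\log\log k)$.

Shorter bounds on related chains are known.
For words in the equality symmetry, the number of equivalence queries was bounded by $O(nk\log k)$ in~\cite{MSSKS17} and by $O(nk)$ in~\cite{Fu26}; see also~\cite{US20}.
Chains of partitions in the total order symmetry have length $O(nk)$~\cite{VMR19}, and subgroup chains are used in~\cite{MRT15} to bound the depth of bisimulation games.
Zhou bounds the total number of queries by combinatorial dimensions~\cite{Zh24}.
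All of these are upper bounds.
They leave open whether the factor $k$ is a feature of the algorithms or of the learning problem.

The queries for one extension of a table can be asked simultaneously, while the next extension has to wait for their answers.
The counterpart of the number of extensions for an arbitrary learner is therefore the number of \emph{rounds} of parallel queries.
Balc\'azar et al.\ showed that learning a finite automaton with $n$ states by polynomially many processors takes time $\Theta(n/\log n)$~\cite{BDGW94}.
We know of no lower bound on rounds that grows with $k$.
The familiar combination lock, which hides each state behind a password, does not give one, because a tree that reaches one state can be renamed to reach every state of the same orbit.

In this paper, we construct locks that hide the \emph{differences} between states.
All states are easy to reach, but a fine difference can be observed only after it has been converted into coarser and coarser ones, and each conversion needs a password.
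Let $h(X)$ be the length of the longest chain below $X$ in the order of~\cite{NTS22}.
Our results are as follows.
\begin{itemize}
\item If the symmetry admits least support, the largest possible value of $h(X)$ is $n(\lceil3k/2\rceil-b(k)+1)$, where $b(k)$ is the number of ones in the binary expansion of $k$ (Theorem~\ref{thm:height}).
\item Let $X$ be any state set with $n\ge2$ orbits and $3\le h(X)<\infty$, in any symmetry.
Over a suitable alphabet with $\Theta(p)$ orbits, every learner with $o(p^2)$ membership queries and $o(p)$ equivalence queries needs $h(X)-2$ rounds (Theorem~\ref{thm:general}).
If the symmetry is oligomorphic and counterexamples have bounded size, $h(X)+2n+2$ rounds suffice with $O(p)$ membership queries and $n+1$ equivalence queries (Corollary~\ref{cor:sharp}).
\item For binary trees no special alphabet is needed.
Over $\D$ itself, in every oligomorphic symmetry, $r\le nk/30$ rounds require $(n2^k)^{\Omega(nk/r)}$ queries if $n\ge4\log_2k+12$ (Theorem~\ref{thm:binary}).
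In the equality symmetry the bound is $(n\,k!)^{\Omega(nk/r)}$, and it is tight for $r\ge3$ and small counterexamples.
With such counterexamples and $(n\,k!)^{O(1)}$ queries, binary trees need $\Theta(nk)$ rounds, whereas $O(n)$ rounds suffice for words (Theorem~\ref{thm:equality} and Corollary~\ref{cor:tradeoff}).
\item On binary trees over $\N$ in the equality symmetry, the worst-case number of extensions of the NTS algorithm is $(3/2+o(1))nk$ as $k\to\infty$ and $n/\log k\to\infty$ (Theorems~\ref{thm:nts} and~\ref{thm:upper}).
\end{itemize}
The lower bounds on rounds allow randomized learners with unlimited computation and arbitrary hypotheses.
The upper bounds concern queries and rounds, not running time.

Several ingredients come from earlier work.
The first result is a short deduction from the theorem of Cameron, Solomon and Turull on subgroup chains~\cite{CST89}.
A secret that can be discovered only piece by piece is the usual source of lower bounds for parallel learning~\cite{BDGW94,Bs97}.
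The look-ahead in our upper bounds follows~\cite{IJ91,BDGW94}, and the restriction to finitely many data values goes back to~\cite{KF94}.
Our main contribution is the construction of locks with one stage for almost every link of a chain of nominal sets.

\section{Preliminaries}
\subsection{Nominal set}
We follow the terminology of~\cite{BKL14,NTS22}.
A \emph{data symmetry} $(\D,G)$ consists of a finite or countable set $\D$ and a subgroup $G$ of $\Sym(\D)$.
Actions of $G$ are written on the right, and $G_z$ is the stabilizer of $z$.
A subset, relation or function is \emph{equivariant} if it is invariant under $G$.
A set $C\subseteq\D$ \emph{supports} $z$ if $G_z$ contains every $\pi\in G$ that fixes $C$ pointwise.
A $G$-set is \emph{nominal} if all its elements have finite supports, and it has \emph{dimension at most $k$} if they have supports of size at most $k$.
If $f$ is equivariant, every support of $z$ supports $f(z)$.

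The symmetry \emph{admits least support} if each element of a nominal set has a finite support contained in all its finite supports.
It is \emph{oligomorphic} if $\D$ is infinite and $\D^i$ has finitely many orbits for every $i$.
The equality symmetry $(\N,\Sym(\N))$ and the total order symmetry on $\mathbb{Q}$ have both properties.
We write $\N^{(k)}$ for the orbit of $k$-tuples of distinct natural numbers.

As in~\cite{NTS22}, $Y\preceq X$ means that some equivariant subset of $X$ has an equivariant surjection onto $Y$, and $Y\prec X$ means that in addition $X$ and $Y$ are not isomorphic.

\subsection{Tree automaton}
An \emph{alphabet} $A$ is a non-empty nominal set with finitely many orbits.
$\Tree_m(A)$ is the set of finite ordered trees with labels in $A$ and at most $m$ children per node.
For $m=1$, trees are non-empty words.
A \emph{context} $e$ is a tree in which exactly one leaf is a hole $x$, and $e[t]$ is the result of substituting $t$ for $x$.
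The \emph{depth} of $e$ is the distance from its root to $x$.

A \emph{DBNTA} $(Q,F,\delta)$ has a nominal set $Q$ of states with finitely many orbits, an equivariant set $F\subseteq Q$, and equivariant functions $\delta_i:A\times Q^i\to Q$ for $0\le i\le m$.
The state $\delta(t)$ of a tree $t$ is computed from the leaves to the root, and $t$ is accepted if $\delta(t)\in F$.
The number of orbits and the dimension of a DBNTA are those of $Q$.

\subsection{Observation table}
Fix a target language $U$ recognized by a DBNTA.
A \emph{table} is a pair $(\S,\E)$ of equivariant sets with finitely many orbits, where $\S$ is a set of trees closed under taking subtrees and $\E$ is a set of contexts containing $x$.
Let
\begin{align*}
\Next(\S)&=\{a(s_1,\ldots,s_i)\notin\S\mid a\in A,\ 0\le i\le m,\ s_1,\ldots,s_i\in\S\},\\
\row(t)&=\{e\in\E\mid e[t]\in U\}\qquad\text{for every tree $t$}.
\end{align*}
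To \emph{fill} the table is to ask a membership query for one tree in each orbit of $\E[\S\cup\Next(\S)]$.

The table is \emph{closed} if $\row(\Next(\S))\subseteq\row(\S)$.
It is \emph{consistent} if, for $s_1,\ldots,s_i\in\S$, the row of $a(s_1,\ldots,s_i)$ does not change when one $s_j$ is replaced by a member of $\S$ with the same row.
It is \emph{defective} if one of these two conditions fails.
A table that is not defective defines a \emph{hypothesis}: its states are $\row(\S)$, the accepting ones are those containing $x$, and $a,\row(s_1),\ldots,\row(s_i)$ leads to $\row(a(s_1,\ldots,s_i))$.
By induction, the hypothesis assigns $\row(s)$ to every $s\in\S$.

A \emph{row move} adds one orbit of $\Next(\S)$ to $\S$.
A \emph{column move} adds to $\E$ the orbit of a context $e[a(s_1,\ldots,x,\ldots,s_i)]$ with $e\in\E$, $a\in A$ and all $s_j\in\S$.
A defective table has a \emph{repair}, that is, a row move that adds a new row or a column move that separates two members of $\S$ with equal rows.
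The NTS algorithm starts from $(A,\{x\})$, performs repairs while the table is defective, and then submits the hypothesis.
If it receives a counterexample, it adds the orbits of all its subtrees to $\S$ and continues.
Each repair and each such addition is one \emph{extension}.

\subsection{Round}
In one \emph{round}, a learner submits finitely many membership and equivalence queries and then receives all the answers.
After the last round it outputs a language.
We denote by $r\ge1$, $\Nm$ and $\Ne$ its worst-case numbers of rounds, membership queries and equivalence queries.
A learner \emph{learns} a class if, for every target in the class and every teacher, the output is correct with probability at least $2/3$.

We sometimes limit the size of counterexamples or the number of distinct data values in them.
Our upper bounds then hold for all runs that respect the limits.
Our lower bounds hold even if the learner is declared successful as soon as the teacher cannot respect them.

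\section{Height of a nominal set}
Let $O$ be the orbit of $z$.
The \emph{height} $h(O)$ is the supremum of the numbers of members of chains of subgroups of $G$ containing $G_z$.
For a nominal set $X$ with finitely many orbits, $h(X)$ is the sum of the heights of its orbits.
In an oligomorphic symmetry $h(X)$ is finite, since $O\times O$ has finitely many orbits and hence $G_z$ has finitely many double cosets.

\begin{lemma}\label{lem:height}
Let $X\ne\emptyset$ have finite height $h$.
\begin{enumerate}
\item If $f:X'\to Y$ is an equivariant surjection from an equivariant subset $X'$ of $X$, then $h(Y)\le h$.
Equality holds only if $X'=X$ and $f$ is a bijection.
\item There are equivariant equivalence relations ${\sim_0}\supsetneq{\sim_1}\supsetneq\cdots\supsetneq{\sim_{h-1}}$ on $X$ such that $\sim_0$ is total.
If $X$ has at least two orbits, $\sim_1$ can be chosen to have two classes, both equivariant.
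\end{enumerate}
\end{lemma}
\begin{proof}
(1) Since $G_z\le G_{f(z)}$, each orbit $O\subseteq X'$ satisfies $h(f(O))\le h(O)$.
The inequality is strict unless the two stabilizers coincide, that is, unless $f$ is injective on $O$.
Every orbit has positive height, so omitting an orbit or mapping two orbits to the same one also decreases the sum.

(2) Let $X$ have $n$ orbits.
Starting from the total relation, split off one orbit at a time, which takes $n-1$ steps.
A subgroup $K\ge G_z$ defines an equivariant equivalence on $O=\Orbit(z)$ that relates $z\cdot\pi$ and $z\cdot\sigma$ iff $K\pi=K\sigma$.
Thus each orbit $O$ can be refined in $h(O)-1$ further steps, and the total is $h-1$.
\qed
\end{proof}

By Lemma~\ref{lem:height}, $h(X)$ is the largest $h$ for which there is a chain $\emptyset\prec X_1\prec\cdots\prec X_h=X$.
Let $\lambda(k)$ be the largest number of strict inclusions in a chain of subgroups of the symmetric group of degree $k$.

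\begin{proposition}[\cite{CST89}]\label{prop:cst}
For $k\ge1$, $\lambda(k)=\lceil3k/2\rceil-b(k)-1$.
\end{proposition}

\begin{theorem}\label{thm:height}
Assume that $(\D,G)$ admits least support.
If $X$ has $n$ orbits and dimension at most $k$, where $k\ge1$, then
\[ h(X)\le n\,(\lceil3k/2\rceil-b(k)+1). \]
Equality holds for $n$ copies of $\N^{(k)}$ in the equality symmetry.
\end{theorem}
\begin{proof}
We show that an orbit has height at most $\lambda(k)+2$.
Let $G_z\le K_0<\cdots<K_t$.
The right cosets of $K_i$ form a nominal set in which the coset $K_i$ has stabilizer $K_i$.
Let $C_i$ be the least support of this coset.
Then $C_0\supseteq\cdots\supseteq C_t$ and $|C_0|\le k$.
The group $K_i$ preserves $C_i$ and contains its pointwise stabilizer, so it is determined by $C_i$ and the group $R_i$ that it induces on $C_i$.
Put
\[ \hat K_i=R_i\times\Sym(C_0\setminus C_i)\le\Sym(C_0). \]
A member of $\hat K_i$ agrees on $C_{i+1}$ with a member of $K_i\le K_{i+1}$, and hence $\hat K_i\le\hat K_{i+1}$.

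If $C_i=C_{i+1}$, this inclusion is strict because $R_i\ne R_{i+1}$.
If $C_0\supsetneq C_i\supsetneq C_{i+1}$, it is strict because $\hat K_{i+1}$ contains a transposition of a value in $C_0\setminus C_i$ and a value in $C_i\setminus C_{i+1}$.
The remaining case $C_0=C_i\supsetneq C_{i+1}$ occurs at most once.
Therefore $t\le\lambda(k)+1$.

For $\N^{(k)}$, take a longest chain of subgroups of $\Sym(\{1,\ldots,k\})$, multiply each member by $\Sym(\N\setminus\{1,\ldots,k\})$, and append $\Sym(\N)$.
This chain has $\lambda(k)+2$ members.
\qed
\end{proof}

\section{Lock}
Let $P$ be a set of $p$ \emph{passwords} and let $H\ge1$.
For words $w,g\in P^{\le H}$, we write $w\wedge g$ for their longest common prefix and $w_{\le i}$ for the prefix of $w$ of length $i$.

\begin{definition}
A \emph{lock} with $H$ stages over $P$ consists of tree languages $U_w$ for $w\in P^{\le H}$, a word $\gamma(t)\in P^{\le H}$ for each tree $t$, and a \emph{test tree} $t_g$ for each non-empty $g\in P^{\le H}$, such that
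\begin{itemize}
\item[(L1)] $t\in U_w$ iff $t\in U_{w\wedge\gamma(t)}$, and
\item[(L2)] $t_g\in U_w$ iff $g$ is a prefix of $w$.
\end{itemize}
We call $w$ the \emph{key} of $U_w$.
\end{definition}

Condition (L1) says that a tree, however large, tries only one sequence of passwords.

\begin{lemma}\label{lem:lock}
Let $p\ge3$ and $r<H$.
Every learner that learns $\{U_w\mid w\in P^H\}$ in $r$ rounds satisfies
\[ \Nm+p\Ne\ge\tfrac13\,p^{\lceil H/r\rceil}. \]
This holds even if the learner is declared successful when it submits a hypothesis that is correct on all test trees, and all other hypotheses are answered by test trees.
\end{lemma}
\begin{proof}
Order the test trees $t_g$ by the length of $g$, breaking ties in a fixed way.
The teacher returns the first test tree on which the hypothesis is wrong.
Let $c=\lceil H/r\rceil-1$, so that $c\ge1$ and $rc<H$.
Choose $w\in P^H$ uniformly at random, and fix the random choices of the learner.

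A membership query $t$ in round $i$ is \emph{lucky} if $w_{\le ic+1}$ is a prefix of $\gamma(t)$.
An equivalence query in round $i$ is \emph{lucky} if its hypothesis agrees with $U_w$ on all $t_g$ with $|g|\le ic$.
By (L2), a given hypothesis is lucky for at most one value of $w_{\le ic}$.

Consider a simulated run in which round $i$ is answered using only $w_{\le ic}$.
Membership queries are answered according to $U_{w_{\le ic}}$.
A hypothesis is answered by the first $t_g$ with $|g|\le ic$ on which it differs from $U_{w_{\le ic}}$.
The simulation stops if there is no such tree, or if the learner is about to exceed $r$, $\Nm$ or $\Ne$.
By (L1) and (L2), a query that is not lucky receives the same answer as in the real run.
Hence the two runs coincide unless the simulated run contains a lucky query.

The simulated queries of round $i$ depend only on $w_{\le(i-1)c}$.
Given this prefix, each membership query is lucky with probability at most $p^{-c-1}$, and each equivalence query with probability at most $p^{-c}$.
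The expected number of lucky queries is thus at most $(\Nm+p\Ne)/p^{c+1}$.
The simulated output depends only on $w_{\le rc}$, and the languages $U_w$ are distinct by (L2).
So this output is correct with probability at most $1/p$.
Averaging over the random choices of the learner, we obtain $2/3\le(\Nm+p\Ne)/p^{c+1}+1/3$.
\qed
\end{proof}

Next we show how to obtain (L1) from a chain of equivalence relations.
Let ${\sim_0}\supseteq\cdots\supseteq{\sim_{H+1}}$ be equivalence relations on a set $X$, and let $F$ be a union of $\sim_1$-classes.
A \emph{gate} $\beta$ consists of a \emph{level} $j\in\{1,\ldots,H\}$, a \emph{guess} $g\in P$, a \emph{trigger} $Z$ that is a union of $\sim_{j+1}$-classes, and a pair $(y,y')$ of \emph{outputs} with $y\sim_{j-1}y'$.
For a key $w$ and $q\in X$, let
\[
\beta^w(q)=\begin{cases}y'&\text{if $j\le|w|$, $w_j=g$ and $q\in Z$,}\\ y&\text{otherwise.}\end{cases}
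\]
In the first case we say that $\beta$ \emph{fires}.
A gate with a wrong guess forgets its input completely.

\begin{lemma}\label{lem:gate}
\begin{enumerate}
\item For any gates $\beta_1,\ldots,\beta_T$ and $q\in X$, there is $\gamma\in P^{\le H}$ such that, for every key $w$, the truth of $\beta_1^w(\cdots\beta_T^w(q)\cdots)\in F$ does not change when $w$ is replaced by $w\wedge\gamma$.
\item If $0\le i\le H$ and $q\sim_{i+1}q'$, then $\beta^w(q)\sim_i\beta^w(q')$ for every gate $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $j_i$ be the level of $\beta_i$, and let $j_0=0$.
Let $T'\le T$ be maximal such that $j_i\le j_{i-1}+1$ for $1\le i\le T'$, and let $J=\max\{j_0,\ldots,j_{T'}\}$.
The levels $1,\ldots,J$ all occur among $j_1,\ldots,j_{T'}$, and their first occurrences are in increasing order.
Let $\gamma\in P^J$ list the guesses of the gates at these first occurrences.
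Put $w'=w\wedge\gamma$.

Suppose that $|w'|<J$, and let $\beta_i$ be the first gate of level $|w'|+1$.
It fires under neither $w$ nor $w'$, so it has the same output under both keys.
The gates $\beta_1,\ldots,\beta_{i-1}$ have levels at most $|w'|$, so they are the same functions under both keys.
The two results are equal.

Suppose that $|w'|=J$.
Then $\beta_1,\ldots,\beta_{T'}$ are the same functions under both keys.
If $T'=T$, we are done.
Otherwise $\beta_{T'+1}$ has level at least $j_{T'}+2$, so its two outputs are related by $\sim_{j_{T'}+1}$.
If $T'\ge1$, the gate $\beta_{T'}$ maps them to the same element.
If $T'=0$, they are both in $F$ or both outside $F$.

(2) If the level of $\beta$ is at most $i$, its trigger does not separate $q$ and $q'$.
Otherwise its two outputs are related by $\sim_i$.
\qed
\end{proof}

We also need a criterion that applies to the NTS algorithm directly.
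A context $e$ \emph{separates} $s$ and $s'$ if exactly one of $e[s]$ and $e[s']$ is in $U$.
We say that $U$ is \emph{$H$-deep} if some two trees are separated by a context, but by no context of depth less than $H$.

\begin{lemma}\label{lem:deep}
On an $H$-deep target, the NTS algorithm makes at least $H$ extensions, for every teacher.
\end{lemma}
\begin{proof}
Consider the final table, whose hypothesis recognizes $U$.
Suppose that this hypothesis assigns $\row(\bar s)$ to a tree $s$, where $\bar s\in\S$.
It assigns the same state to $\bar s$, so no context separates $s$ and $\bar s$, and $\row(s)=\row(\bar s)$.
Hence any two trees with equal rows receive the same state, and no context separates them.
It follows that $\E$ contains a context of depth at least $H$.
An extension increases the largest depth in $\E$ by at most one.
\qed
\end{proof}

\section{Lower bounds}
\subsection{Arbitrary state set}
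\begin{theorem}\label{thm:general}
Let $(\D,G)$ be any data symmetry, and let $X$ be a nominal set with $n\ge2$ orbits and finite height $h\ge3$.
Let $m\ge1$ and $p\ge3$.
There are an alphabet $A_p$ with $n+p(h-2)$ orbits and a class of languages in $\Tree_m(A_p)$, each recognized by a DBNTA with state set $X$, with the following properties.
\begin{enumerate}
\item Every learner that learns the class in $r<h-2$ rounds satisfies $\Nm+p\Ne\ge\frac13p^{\lceil(h-2)/r\rceil}$, even if counterexamples have at most $h-1$ nodes.
\item The NTS algorithm makes at least $h-2$ extensions on each language in the class.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H=h-2$, and take $\sim_0,\ldots,\sim_{H+1}$ from Lemma~\ref{lem:height}.
For $1\le j\le H+1$, fix $y_j,y_j'\in X$ with $y_j\sim_{j-1}y'_j$ and $y_j\not\sim_jy'_j$.
Let $F$ be the $\sim_1$-class of $y'_1$, which is equivariant.
The alphabet $A_p$ is the disjoint union of $X$ and the orbits of the letters
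\[ a_{j,g}=(j,\,g,\,y'_{j+1},\,y_j,\,y'_j)\qquad(1\le j\le H,\ g\in P), \]
where $G$ acts on the last three components.

For a key $w$, we define $\A_w=(X,F,\delta)$ as follows.
A node with one child and label $(j,g,z,y,y')$ applies $\beta^w$ to the state of its child, where $\beta$ has level $j$, guess $g$, the $\sim_{j+1}$-class of $z$ as its trigger, and outputs $(y,y')$.
We call such a node \emph{active}.
Any other node with this label has state $y$, and a node with label $q\in X$ has state $q$.
These transitions are equivariant.
Let $U_w$ be the language of $\A_w$.

In any tree, descend from the root to the first node that is not active.
The state of this node does not depend on $w$, and the nodes above it apply gates that do not depend on $w$.
Thus Lemma~\ref{lem:gate}(1) gives (L1).
For $g\in P^J$, let
\[ t_g=a_{1,g_1}(a_{2,g_2}(\cdots a_{J,g_J}(y'_{J+1})\cdots)). \]
By downward induction on $j$, the node labelled $a_{j,g_j}$ has state $y'_j$ if $J\le|w|$ and $w_j\cdots w_J=g_j\cdots g_J$, and has state $y_j$ otherwise.
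This gives (L2), and Lemma~\ref{lem:lock} proves (1) for the class $\{U_w\mid w\in P^H\}$.

For $w\in P^H$, the context obtained from $t_w$ by replacing its leaf with $x$ separates the leaves $y_{H+1}$ and $y'_{H+1}$.
These states are related by $\sim_H$.
On the path from the hole of a context to its root, a node that is not active makes the two states equal, and Lemma~\ref{lem:gate}(2) applies to an active node.
After fewer than $H$ nodes, the states are still related by $\sim_1$.
Hence $U_w$ is $H$-deep, and Lemma~\ref{lem:deep} proves (2).
\qed
\end{proof}

\subsection{Binary trees over data values}
In Theorem~\ref{thm:general}, the gates are supplied by the alphabet.
We now use the alphabet $\D$ and let the right child of a node supply the gate.
The password is encoded in the way in which the data values of the two children are related.

Assume that $(\D,G)$ is oligomorphic, and let $k=k_1+k_2$ with $k_1\ge1$ and $k_2\ge0$.
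By Ramsey's theorem, there is an infinite sequence $c_1,c_2,\ldots$ of distinct values such that, for each $i\le k$, all its subsequences of length $i$ lie in one orbit $O_i$.
Let $O=O_k$.
For $y\in O$, let $y^-$ be the tuple of its first $k_1$ entries and $y^+$ the tuple of the remaining entries.
Define
\[ \tau(z,y)=\Orbit((z^+,y^+)),\qquad \Theta=\{\tau(z,y)\mid z,y\in O,\ z^-=y^-\}. \]
Since $O$ is a single orbit, for every $z\in O$ and $\theta\in\Theta$ there is $y\in O$ with $y^-=z^-$ and $\tau(z,y)=\theta$.

A \emph{ladder} of length $\ell$ consists of equivariant equivalence relations ${\equiv_0}\supseteq\cdots\supseteq{\equiv_\ell}$ on $O$ and equivariant functions $\alpha_1,\ldots,\alpha_\ell:\D\times O\to O$ such that
\begin{itemize}
\item $\equiv_0$ is total, and $y^-=z^-$ implies $y\equiv_\ell z$,
\item $\alpha_s(d,y)^+=y^+$ and $\alpha_s(d,y)\equiv_{s-1}y$ for all $s$, $d$ and $y$, and
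\item for all $s$ and $y$, there is $d$ with $\alpha_s(d,y)\not\equiv_sy$.
\end{itemize}

\begin{lemma}\label{lem:ladder}
We have $|\Theta|\ge2^{k_2}$, and there is a ladder of length $k_1$.
In the equality symmetry, $|\Theta|\ge(k_2+1)!$, and there is also a ladder of length $\lambda(k_1)$.
\end{lemma}
\begin{proof}
The tuple $(c_2,c_4,\ldots,c_{2k})$ stays in $O$ when any of its entries $c_{2i}$ are replaced by $c_{2i+1}$.
Replacing subsets of the last $k_2$ entries gives $2^{k_2}$ members of $\Theta$ with different equality patterns.
Let $y\equiv_sz$ mean that the first $s$ entries agree.
Let $\alpha_s(d,y)$ be $y$ with its $s$th entry replaced by $d$ if the result is in $O$, and $y$ otherwise.
The same replacement, together with equivariance, shows that this is a ladder of length $k_1$.

In the equality symmetry, $O=\N^{(k)}$.
There are $k_2!$ orbits of pairs $(z^+,y^+)$ with $k_2$ common values and $k_2\cdot k_2!$ with $k_2-1$ common values.
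Let $\Gamma_0>\cdots>\Gamma_\ell$ be a longest chain of groups of permutations of the first $k_1$ positions.
For $s\ge1$, let $y\equiv_sz$ mean that a member of $\Gamma_s$ rearranges $y^-$ into $z^-$, and let $\alpha_s$ rearrange $y^-$ by a fixed member of $\Gamma_{s-1}\setminus\Gamma_s$.
\qed
\end{proof}

\begin{lemma}\label{lem:binary}
Take a ladder of length $\ell\ge1$ from Lemma~\ref{lem:ladder}, and let $n_1,n_2,p\ge1$ satisfy $p\ell\le n_2|\Theta|$.
There is a lock in $\Tree_2(\D)$ with $H=n_1\ell$ stages and $p$ passwords such that
\begin{enumerate}
\item each $U_w$ is recognized by a DBNTA of dimension at most $k$ with at most $n_1+n_2+2\lfloor\log_2k\rfloor+2$ orbits,
\item each test tree has at most $(H+n_1+1)(2k+n_2)$ nodes and, in the equality symmetry, at most $2k$ distinct data values, and
\item $U_w$ is $H$-deep for every $w\in P^H$.
\end{enumerate}
\end{lemma}
\begin{proof}
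Let $I$ consist of $k$ and the numbers obtained from it by repeatedly halving an even number or subtracting one from an odd number greater than one.
Then $1\in I$, $|I|\le2\lfloor\log_2k\rfloor+1$, and every other member of $I$ is a sum of two members.
Fix a partial function $\code$ from $\{1,\ldots,n_2\}\times\Theta$ onto $\{1,\ldots,\ell\}\times P$.
Write each level $j\in\{1,\ldots,H\}$ as $j=i(j)\ell+s(j)$ with $1\le s(j)\le\ell$.

\paragraph*{States}
The automaton $\A_w$ has the following states, which give the count in (1):
\begin{itemize}
\item \emph{short tuples}, the members of $O_i$ for $i\in I\setminus\{k\}$,
\item \emph{tagged tuples} $\langle a,y\rangle$ for $1\le a\le n_2$ and $y\in O$,
\item \emph{working states} $[i,y]$ for $0\le i<n_1$ and $y\in O$, and
\item $\accept$ and $\reject$, with $F=\{\accept\}$.
\end{itemize}
Let $X$ consist of the working states, $\accept$ and $\reject$, and let $\sim_0$ be total on $X$.
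For $0\le j\le H$, let $\sim_{j+1}$ relate $[i,y]$ and $[i,z]$ iff $y\equiv_{j-i\ell}z$, and relate no other distinct states.
Here an index below $0$ is read as $0$, and an index above $\ell$ as $\ell$.

\paragraph*{Transitions}
In (a) and (b), a resulting tuple $y$ of length $k$ stands for $\langle1,y\rangle$.
Every transition not listed leads to $\reject$.
\begin{itemize}
\item[(a)] $\delta_0(d)=(d)$ if $(d)\in O_1$.
\item[(b)] $\delta_2(d,y,z)=yz$ if $y,z$ are short tuples and $yz\in O_i$ for some $i\in I$.
\item[(c)] $\delta_1(d,\langle a,y\rangle)=\langle a+1,y\rangle$ if $a<n_2$.
\item[(d)] $\delta_2(d,\langle a,y\rangle,\langle a',z\rangle)=[0,y]$, and $\delta_2(d,\langle a,y\rangle,[i,z])=[i+1,y]$ if $i+1<n_1$.
\item[(e)] $\delta_2(d,[i,z],\langle a,y\rangle)=\beta^w([i,z])$ if $\code(a,\tau(z,y))$ is defined and equals $(s,g)$.
Here $\beta$ has level $j=i\ell+s$, guess $g$ and trigger $\{[i,z']\mid z'\not\equiv_sy\}$.
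Its outputs are $(\reject,\accept)$ if $j=1$, and otherwise
\[ \bigl(\,[i(j-1),\,y],\ [i(j-1),\,\alpha_{s(j-1)}(d,y)]\,\bigr). \]
\end{itemize}
All rules are equivariant.
In (e), the trigger is a union of $\sim_{j+1}$-classes.
The outputs are related by $\sim_{j-1}$, because for $j\ge2$ their tuples are related by $\equiv_{s(j-1)-1}$.
So $\beta$ is a gate.

By (a)--(c), every $\langle a,y\rangle$ is the state of a tree with at most $2k+n_2-2$ nodes.
By (d), every $[i,y]$ is the state of a tree made of $i+2$ such trees and $i+1$ further nodes.
These trees work for all keys, and they need only the values occurring in $y$.

\paragraph*{Condition (L1)}
The \emph{visible part} of a short or tagged tuple is the state itself, and that of $[i,y]$ is $(i,y^+)$.
The states $\accept$ and $\reject$ have one common visible part.
Call a node \emph{active} if rule (e) applies to it.
Inspection of the rules shows that the label of a node and the visible parts of its children determine, independently of $w$,
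\begin{itemize}
\item whether the node is active,
\item its state, if it is not active, and
\item its gate and the visible part of its state, if it is active.
\end{itemize}
By induction, all these data are independent of $w$ throughout any tree.
Descend from the root along left children to the first node that is not active.
If this node is the root, membership does not depend on $w$.
Otherwise Lemma~\ref{lem:gate}(1) applies to the gates passed on the way.
This gives (L1).

\paragraph*{Condition (L2)}
Let $g\in P^J$.
Choose $y_{J+1},y_J,\ldots,y_1\in O$, in this order and all with the same first $k_1$ entries, and tags $a_J,\ldots,a_1$ such that
\[ \code(a_j,\tau(y_{j+1},y_j))=(s(j),g_j)\qquad(1\le j\le J). \]
For $1\le j\le J$, choose $d_{j+1}$ such that $z_j=\alpha_{s(j)}(d_{j+1},y_{j+1})$ satisfies $z_j\not\equiv_{s(j)}y_{j+1}$.
Let $d_1$ be arbitrary.
Let $u_{J+1}$ be the tree described above with state $[i(J),z_J]$, and let $v_j$ be the one with state $\langle a_j,y_j\rangle$.
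Put
\[ u_j=d_j(u_{j+1},v_j)\quad(1\le j\le J),\qquad t_g=u_1. \]

By downward induction, $u_{j+1}$ has state $[i(j),y_{j+1}]$ or $[i(j),z_j]$.
Since $z_j^+=y_{j+1}^+$, in both cases the root of $u_j$ applies a gate with level $j$ and guess $g_j$.
Since $y_{j+1}^-=y_j^-$, the first state is outside its trigger and the second is inside.
For $j<J$, the second state occurs iff the gate at the root of $u_{j+1}$ fires.
Thus $t_g$ is accepted iff all $J$ guesses are correct, which is (L2).

The bound on nodes in (2) is immediate.
In the equality symmetry, each $y_j$ needs at most $k_2$ values outside $y_{j+1}$, and each $d_j$ needs at most one value outside $y_j$.
So all choices can be made within a fixed set of $2k$ values.

\paragraph*{Depth}
Let $w\in P^H$, and use the notation above for $g=w$.
The context obtained from $t_w$ by replacing $u_{H+1}$ with $x$ separates trees with states $[n_1-1,y_{H+1}]$ and $[n_1-1,z_H]$.
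These states have the same visible part and are related by $\sim_H$.
In any context, the two runs therefore have the same visible parts at every node.
On the path from the hole to the root, a node that is not active makes the states equal.
An active node applies the same gate in both runs, so Lemma~\ref{lem:gate}(2) applies.
After fewer than $H$ nodes, the states are equal or related by $\sim_1$.
This proves (3).
\qed
\end{proof}

Let $\mathcal{C}_m(n,k)$ be the class of languages in $\Tree_m(\D)$ recognized by DBNTA with at most $n$ orbits and dimension at most $k$.

\begin{theorem}\label{thm:binary}
There is an absolute constant $\varepsilon>0$ with the following property.
Let $(\D,G)$ be oligomorphic, $k\ge1$, $n\ge4\log_2k+12$ and $r\le nk/30$.
Every learner that learns $\mathcal{C}_2(n,k)$ in $r$ rounds asks at least $(n2^k)^{\varepsilon nk/r}$ queries, even if counterexamples have at most $(nk)^2$ nodes.
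In the equality symmetry it asks at least $(n\,k!)^{\varepsilon nk/r}$ queries, even if counterexamples in addition have at most $2k$ distinct data values.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:binary} with
\[ k_1=\ell=\lceil k/2\rceil,\qquad n_1=n_2=\lfloor n/4\rfloor,\qquad p=n_2\lfloor|\Theta|/\ell\rfloor. \]
The automata have at most $n/2+2\log_2k+2\le n$ orbits, and the test trees have at most $(nk)^2$ nodes.
We have $n_1\ge\max\{3,n/5\}$, and so $H\ge nk/10\ge3r$.
Since $\ell\le k_2+1\le2^{k_2}$, Lemma~\ref{lem:ladder} gives $p\ge n_2\ge3$.
It also gives $p\ge n_2\lfloor2^{k_2}/(k_2+1)\rfloor$ in general, and $p\ge n_2\,k_2!$ in the equality symmetry.
As $k_2=\lfloor k/2\rfloor$, these bounds are $(n2^k)^{\Omega(1)}$ and $(n\,k!)^{\Omega(1)}$, respectively.
By Lemma~\ref{lem:lock},
\[ \Nm+\Ne\ge\tfrac13p^{H/r-1}\ge p^{H/r-2}\ge p^{H/(3r)}\ge p^{nk/(30r)}. \]
\qed
\end{proof}

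A transition table for $\mathcal{C}_2(n,k)$ has at most $(n2^k)^{O(1)}$ orbits of entries in the total order symmetry, and at most $(n\,k!)^{O(1)}$ in the equality symmetry.
In both symmetries, a number of queries polynomial in this size thus forces $\Omega(nk)$ rounds.
The second ladder gives the leading constant for the NTS algorithm.

\begin{theorem}\label{thm:nts}
In the equality symmetry, for $k\ge6$ and $n\ge2\log_2k+4$, there is a language in $\mathcal{C}_2(n,k)$ on which the NTS algorithm makes at least
\[ (n-2\lfloor\log_2k\rfloor-3)\;\lambda(k-\lceil\log_2 2k\rceil) \]
extensions, for every teacher.
This number is $(n-O(\log k))(3k/2-O(\log k))$.
\end{theorem}
\begin{proof}
Take $k_2=\lceil\log_22k\rceil$, $\ell=\lambda(k_1)$, $p=n_2=1$ and $n_1=n-2\lfloor\log_2k\rfloor-3$.
Then $1\le\ell\le2k\le|\Theta|$.
Apply Lemmas~\ref{lem:binary} and~\ref{lem:deep}, and Proposition~\ref{prop:cst}.
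\qed
\end{proof}

\section{Learning algorithm}
To match the lower bounds, we add a look-ahead of $c\ge0$ moves to the NTS algorithm and start from an empty set of rows (Algorithm~\ref{alg:learn}).
Throughout this section, $(Q,F,\delta)$ is a DBNTA recognizing the target, with $n$ orbits and finite height $h$.

\begin{algorithm}[t]
\caption{Learning with look-ahead $c$}\label{alg:learn}
\begin{algorithmic}[1]
\State $\S:=\emptyset$, $\E:=\{x\}$;
\Loop
\If{some sequence of at most $c$ row moves leads to a defective table}
\State Perform a shortest such sequence (possibly empty), and then one repair;
\Else
\State Submit the hypothesis of $(\S,\E)$;
\If{the answer is \textit{yes}} \Return the hypothesis;
\Else{} Add the orbits of all subtrees of the counterexample to $\S$;
\EndIf
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph*{Termination}
We measure progress by
\[ \Psi=h(\row(\S))+(\text{the number of orbits of }\delta(\S)). \]
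The second term is needed because adding a counterexample may leave $\row(\S)$ unchanged.
The row of a tree depends only on its state, so $\row(\S)$ is an equivariant image of $\delta(\S)\subseteq Q$.
By Lemma~\ref{lem:height}, $\Psi\le h+n$.
Enlarging $\S$ enlarges $\row(\S)$ or leaves it unchanged, and after enlarging $\E$ the old set of rows is an image of the new one.
By Lemma~\ref{lem:height} again, neither term of $\Psi$ ever decreases, and every repair increases the first term.

\begin{lemma}\label{lem:progress}
\begin{enumerate}
\item In a shortest sequence of row moves leading to a defective table, each move adds an orbit to $\delta(\S)$.
\item If no sequence of at most $c$ row moves leads to a defective table, then the subtrees of any counterexample to the hypothesis add more than $c$ orbits to $\delta(\S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For fixed $\E$, whether a table is defective depends only on $\delta(\S)$, and so does $\delta(\S\cup\Next(\S))$.
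Suppose that a move does not enlarge $\delta(\S)$.
Delete it, and replace the tree of each later move by a tree with the same state in the current $\S\cup\Next(\S)$, omitting the move if this tree is in $\S$.
We obtain a shorter sequence with the same final $\delta(\S)$.

(2) Suppose that the subtrees of $t$ add at most $c$ orbits.
Visit them from the leaves upwards.
If the state of the current subtree is not yet in $\delta(\S)$, the states of its children are, so one row move adds it.
After at most $c$ moves, we obtain $\S'$ such that $\delta(\S')$ contains the states of all subtrees of $t$.
All tables along the way are closed and consistent.
Hence $\row(\S')=\row(\S)$, and the hypothesis has not changed.

We claim that the hypothesis assigns $\row(s)$ to each subtree $s=a(s_1,\ldots,s_i)$ of $t$.
Choose $s'_j\in\S'$ with $\delta(s'_j)=\delta(s_j)$.
By induction, the child $s_j$ is assigned $\row(s_j)=\row(s'_j)$.
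So $s$ is assigned $\row(a(s'_1,\ldots,s'_i))=\row(s)$.
Since $x\in\E$, the hypothesis is correct on $t$.
\qed
\end{proof}

\begin{theorem}\label{thm:upper}
Let the target be recognized by a DBNTA with $n$ orbits and finite height $h$.
The NTS algorithm makes at most $h+n-2$ extensions.
Algorithm~\ref{alg:learn} asks at most $n/(c+1)+1$ equivalence queries and can be run in at most $(h+2n)/(c+1)+2$ rounds, each of which either asks one equivalence query or fills all tables within $2c$ moves of the current one.
\end{theorem}
\begin{proof}
The NTS algorithm starts with $\Psi\ge2$.
Each repair increases $\Psi$, and so does each counterexample, by Lemma~\ref{lem:progress}(2) with $c=0$.

In Algorithm~\ref{alg:learn}, every move increases $\Psi$ by Lemma~\ref{lem:progress}(1), and every counterexample increases its second term by at least $c+1$.
This bounds the number of equivalence queries.
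Divide the run into phases.
A phase begins with a round that fills all tables within $2c$ moves.
As long as at most $c$ moves have been made in the phase, the next iteration of the loop inspects only these tables.
The phase ends with the first iteration that brings the number of moves above $c$ or asks an equivalence query; the latter takes one more round.
Every phase except the last increases $\Psi$ by at least $c+1$, so there are at most $(h+n)/(c+1)+1$ phases.
\qed
\end{proof}

By Theorem~\ref{thm:height}, the NTS algorithm makes at most $n(\lceil3k/2\rceil-b(k)+2)$ extensions whenever the symmetry admits least support.
Theorem~\ref{thm:nts} shows that the leading constant $3/2$ cannot be lowered.

\paragraph*{Number of queries}
We first match Theorem~\ref{thm:general}.

\begin{corollary}\label{cor:sharp}
Fix an oligomorphic symmetry, a nominal set $X$ with $n\ge2$ orbits and height $h\ge3$, an arity $m\ge1$ and a number $L\ge h-1$.
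Consider the languages in $\Tree_m(A_p)$ recognized by DBNTA with state set $X$, and let counterexamples have at most $L$ nodes.
Learning them in fewer than $h-2$ rounds requires $\Nm+p\Ne\ge p^2/3$.
They can be learned in $h+2n+2$ rounds with $\Nm=O(p)$ and $\Ne\le n+1$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:general}.
For the upper bound, take $c=0$.
There are at most $h+n$ moves and $n$ counterexamples.
So the numbers of orbits of $\S$ and $\E$ and the sizes of their members are bounded independently of $p$.
The same holds for their dimensions, since the dimension of $A_p$ is bounded.
A product of boundedly many orbits of bounded dimension is an equivariant image of a subset of $\D^i$ for a bounded $i$, and so has boundedly many orbits.
Hence $\E\times\S$ and $\E\times A_p\times\S^j$ for $j\le m$ have $O(p)$ orbits, and each table is filled by $O(p)$ queries.
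\qed
\end{proof}

To match Theorem~\ref{thm:binary}, we work in the equality symmetry with $A=\N$ and $m\in\{1,2\}$.
Fix $\Delta\subseteq\N$ with $|\Delta|=4k+1$, and let $\Gamma=\Sym(\Delta)$.

\begin{lemma}\label{lem:finite}
\begin{enumerate}
\item Two DBNTA of dimension at most $k$ that agree on $\Tree_m(\Delta)$ recognize the same language.
\item Let $U\in\mathcal{C}_m(n,k)$, and consider a closed and consistent table for $U\cap\Tree_m(\Delta)$ in the symmetry $(\Delta,\Gamma)$.
Some language in $\mathcal{C}_m(n,k)$ agrees with its hypothesis on $\Tree_m(\Delta)$.
\end{enumerate}
\end{lemma}

The proof is deferred to the Appendix.
By (1), a wrong hypothesis in $\mathcal{C}_m(n,k)$ always has a counterexample with at most $4k+1$ distinct values.
In the next theorem we assume that the teacher returns one of this kind.

\begin{theorem}\label{thm:equality}
In the equality symmetry, let $n\ge2$ and $k\ge1$ be known to the learner, and let counterexamples have at most $L$ nodes and $4k+1$ distinct data values.
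The following bounds are achieved by deterministic learners whose hypotheses belong to the class being learned.
\begin{enumerate}
\item For $r\ge3$, $\mathcal{C}_2(n,k)$ is learned in $r$ rounds with $(n\,k!\,L)^{O(1+nk/r)}$ queries.
\item $\mathcal{C}_1(n,k)$ is learned in $10n+2$ rounds with $(n\,k!\,L)^{O(1)}$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:learn} for $U\cap\Tree_m(\Delta)$ in the symmetry $(\Delta,\Gamma)$.
Replace each hypothesis by a language given by Lemma~\ref{lem:finite}(2), which can be found by exhaustive search, and rename each counterexample into $\Delta$.
The renamed tree is a counterexample to the hypothesis of the table.

The restricted target is recognized with the set $Q_\Delta$ of states of $Q$ supported by $\Delta$.
Two such states in the same $G$-orbit are in the same $\Gamma$-orbit, so $Q_\Delta$ has at most $n$ orbits under $\Gamma$.
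Each has height at most $\lambda(4k+1)+1\le6k+3/2$.
By Theorem~\ref{thm:upper}, there are at most $10nk/(c+1)+2$ rounds.

Let $N=n\,k!\,L$, and assume $c\le10nk$.
In every table that is filled, $\S$ and $\E$ have $O(nk+nL)$ orbits, each with at most $(4k+1)!$ members.
Thus a table has $N^{O(1)}$ entries and admits $N^{O(1)}$ moves, and a round contains $N^{O(c+1)}$ queries.
Taking $c=\lceil10nk/(r-2)\rceil$ proves (1).

For $m=1$, a move lengthens a row or a column by one letter.
So each query of a round consists of a member of the current $\E$, at most $2c+1$ letters of $\Delta$, and a member of the current $\S$ or nothing.
A round thus contains $N^{O(1)}(4k+1)^{2c+1}$ queries, and $c=k$ proves (2).
\qed
\end{proof}

Since $(nk)^2\le(n\,k!)^2$, Theorems~\ref{thm:binary} and~\ref{thm:equality} give the following trade-off.

\begin{corollary}\label{cor:tradeoff}
In the equality symmetry, let $k\ge1$ and $n\ge4\log_2k+12$, and let counterexamples have at most $(nk)^2$ nodes and $4k+1$ distinct data values.
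For $3\le r\le nk/30$, the optimal number of queries for learning $\mathcal{C}_2(n,k)$ in $r$ rounds is
\[ (n\,k!)^{\Theta(nk/r)}. \]
With $(n\,k!)^{O(1)}$ queries, $\Theta(nk)$ rounds are necessary and sufficient for $\mathcal{C}_2(n,k)$, while $O(n)$ rounds suffice for $\mathcal{C}_1(n,k)$.
\end{corollary}

\section{Example}
We illustrate Theorem~\ref{thm:general} with $X=\N^{(4)}\cup\{\bot\}$ in the equality symmetry, where $\bot$ is fixed by all permutations.
Since $\lambda(4)=4$, we have $h(X)=6+1=7$ and $H=5$.
Table~\ref{tab:chain} shows a longest chain and a choice of the states $y_j$ and $y'_j$.

\begin{table}
\centering
\caption{A longest chain for $\N^{(4)}\cup\{\bot\}$.}\label{tab:chain}
\begin{tabular}{c|l|c|c}
$j$&\ What the $\sim_j$-class of a state determines&$y_j$&$y'_j$\\ \hline
1&\ whether it is $\bot$&$\bot$&\ 1234\ \\
2&\ its set of values&\ 1234\ &5678\\
3&\ the tuple up to an even permutation of positions&1234&2134\\
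4&\ the tuple up to the Klein four-group&1234&2314\\
5&\ the tuple up to $(1\,2)(3\,4)$&1234&3412\\
6&\ the tuple&1234&2143
\end{tabular}
\end{table}

Every state is also a leaf, so the initial table of the NTS algorithm already reaches all states.
Nevertheless, $1234$ and $2143$ are separated only at depth five.
With the fifth password, a gate turns their difference into the difference between $1234$ and $3412$.
The fourth password turns this into the difference between $1234$ and $2314$, and so on, until the first password yields $\bot$ and $1234$.
With any wrong password on the way, both runs continue from the same state.
Thus a learner with $o(p^2)$ membership queries and $o(p)$ equivalence queries needs five rounds, although $X$ has only two orbits.

The bound can be much larger without least support.
Let $\D$ be the countable atomless Boolean algebra and $G$ its automorphism group, which is oligomorphic.
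A tuple of $k$ independent elements generates a subalgebra with $2^k$ atoms.
This subalgebra has a chain of $2^k$ subalgebras, and their pointwise stabilizers in $G$ are distinct.
Hence $n\ge2$ copies of the orbit of the tuple have height at least $n2^k$, and Theorem~\ref{thm:general} forces $n2^k-2$ rounds.
Least support therefore cannot be replaced by oligomorphicity in any bound on extensions that is polynomial in $n$ and $k$.

\section{Conclusion}
We showed that the partial order introduced in~\cite{NTS22} to prove termination also measures how sequential the learning of DBNTA has to be.
Over large alphabets, in oligomorphic symmetries and with counterexamples of bounded size, the height of the state set gives the number of rounds of any learner with subquadratic query cost up to an additive $O(n)$.
For binary trees over data values alone, we proved that the factor $k$ is unavoidable, and we determined the trade-off between rounds and queries in the equality symmetry up to a constant in the exponent.

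Some questions remain.
Theorem~\ref{thm:equality} assumes that counterexamples contain few distinct values, and we do not know whether this assumption can be removed.
Over the alphabet $\D$, we have not proved a matching upper bound for other symmetries, and we have established the constant $3/2$ only for the NTS algorithm.

\appendix
\section*{Appendix}
\noindent{\bf Lemma~\ref{lem:finite}.}
{\it (1) Two DBNTA of dimension at most $k$ that agree on $\Tree_m(\Delta)$ recognize the same language.
(2) Let $U\in\mathcal{C}_m(n,k)$, and consider a closed and consistent table for $U\cap\Tree_m(\Delta)$ in the symmetry $(\Delta,\Gamma)$.
Some language in $\mathcal{C}_m(n,k)$ agrees with its hypothesis on $\Tree_m(\Delta)$.}

\begin{proof}
We write the proof for binary nodes; nodes with fewer children are treated in the same way.

(1) The product of the two automata has dimension at most $2k$.
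We show by induction on the size of $t$ that, if $\Delta$ supports the state of $t$ in the product, then some tree over $\Delta$ has the same state.
Let $t=a(t_1,t_2)$, and let $C$ consist of $a$ and the least supports of the states of $t_1$ and $t_2$.
Then $|C|\le4k+1$, and $C$ contains the least support of the state of $t$.
Choose a permutation $\pi$ that fixes this least support pointwise and maps $C$ into $\Delta$.
The tree $t\cdot\pi$ has the same state as $t$, its root label is in $\Delta$, and the induction hypothesis applies to its two children.

If the automata disagree on some tree, we can rename it so that $\Delta$ supports its state in the product.
Then they disagree on a tree over $\Delta$.

(2) Let $(Q,F,\delta)$ recognize $U$ with at most $n$ orbits and dimension at most $k$, and let $(\S,\E)$ be the table.
For $q\in Q_\Delta$, let $\row(q)$ be the set of contexts in $\E$ that are accepted when the hole is given the state $q$.
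For $q,q'\in Q$, let $q\approx q'$ mean that $\row(q\cdot\pi)=\row(q'\cdot\pi)$, where $\pi$ maps the least supports of $q$ and $q'$ into $\Delta$.
Two choices of $\pi$ differ on these supports by a member of $\Gamma$, and $\E$ is closed under $\Gamma$.
So the definition does not depend on $\pi$, and $\approx$ is equivariant.
Since $|\Delta|\ge3k+1$, any three states and one letter can be moved into $\Delta$ simultaneously.
In particular, $\approx$ is transitive.
Since $x\in\E$, the set $F$ is a union of $\approx$-classes.

Let $Y$ be the union of the $G$-orbits that meet $\delta(\S)$.
Then $Y\cap Q_\Delta=\delta(\S)$, because $\S$ is closed under $\Gamma$.
Let $q_1,q'_1,q_2\in Y$ and $a\in\N$, and move them into $\Delta$ simultaneously.
Closedness shows that $\delta_2(a,q_1,q_2)$ is $\approx$-equivalent to a member of $Y$.
Consistency shows that $q_1\approx q'_1$ implies $\delta_2(a,q_1,q_2)\approx\delta_2(a,q'_1,q_2)$, and likewise for the other argument.
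Hence $\delta$ and $F$ induce a DBNTA with state set $Y/{\approx}$, which has at most $n$ orbits and dimension at most $k$.

By induction on a tree $t$ over $\Delta$, if the hypothesis assigns $\row(s)$ to $t$, where $s\in\S$, then this DBNTA assigns the class of $\delta(s)$ to $t$.
Both accept $t$ iff $s\in U$.
\qed
\end{proof}

\end{document}
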